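# The Price of Transfer: Responsibility Measures with and without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The drastic Shapley value of a database fact is #P-hard to compute for simple conjunctive queries, whereas weighted sums of minimal supports (WSMS) with tractable weights are easy for all unions of conjunctive queries (UCQs). We observe that WSMSs with positive weights violate Dubey's transfer axiom, the Boolean counterpart of linearity, and we ask whether a tractable measure can keep it. We consider all measures that satisfy transfer, give positive scores to relevant facts, and give zero to the others. We construct such a measure that also satisfies Shapley's efficiency axiom and has polynomial data complexity for every Boolean UCQ, even with inequalities. A second measure replaces efficiency by invariance under renaming of constants. For every fixed UCQ, it is computable in polynomial time on databases without exogenous facts, and in time $N^{O(\log N)}$ in general, which is optimal under the Exponential Time Hypothesis. By contrast, if a measure in this class gives equal scores to interchangeable facts, then merely comparing two scores is PP-hard for every non-hierarchical self-join free conjunctive query, even without exogenous facts.

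## 1 Introduction

A responsibility measure explains a query answer by giving each fact of the database a score. The best-studied example is the Shapley value of the game in which a set of facts wins when it satisfies the query [LBKS21], called the *drastic Shapley value* in [BFL25]. Its appeal is axiomatic. On games with win-or-lose outcomes, Dubey [Dub75] characterised it by symmetry, efficiency, the null player property, and the *transfer* axiom, which for queries reads

$$\phi_{q\lor q'}+\phi_{q\land q'}=\phi_q+\phi_{q'}.$$

Its weakness is computational, since it is #P-hard for every non-hierarchical self-join free conjunctive query [LBKS21].

Bienvenu, Figueira and Lafourcade [BFL25] responded by reconsidering which axioms a responsibility measure needs. They kept a symmetry axiom, and strengthened the null player property so that relevant facts must receive positive scores. They then introduced *weighted sums of minimal supports* (WSMS), which meet their requirements and are tractable for all unions of conjunctive queries. They do not regard transfer as essential, but remark that WSMSs satisfy it anyway [BFL25, §3.3].

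This side remark turns out to be incorrect: a database with two facts refutes it for every positive weight function (Example 1). The observation leads to a question that does not seem to have been considered:

> *Can a tractable responsibility measure satisfy transfer and still detect the relevant facts?*

There is good reason to expect a negative answer. Such a measure must give a positive weight to each of the exponentially many sets of facts that a given fact turns into a support, and it must use the same weights for all queries (Proposition 2). Computing a score is then a weighted model counting problem in which no model can be ignored. We show that the answer is nevertheless positive, and that it becomes negative once symmetry is required, unless $\mathsf{P}=\mathsf{PP}$.

### 1.1 Contributions

Our main contribution is the *construction of tractable measures that satisfy transfer* (Section 4). The drastic Shapley value of a fact is the probability that it completes the first support when facts arrive in a uniformly random order. We replace the uniform distribution by another one, which depends on the database but not on the query and still gives every order a positive probability. Under this distribution, the scores for every fixed Boolean UCQ with inequalities can be computed exactly in polynomial time. The resulting measure satisfies all of Dubey's axioms other than symmetry.

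A variant gives up efficiency and is instead invariant under renaming of constants. Its running time is $N^{O(\log(x+2))}$ on inputs of size $N$ with $x$ exogenous facts. We show that $N^{o(\log N)}$ is unattainable under the Exponential Time Hypothesis (ETH).

Our second contribution is a *hardness result for all symmetric measures at once* (Section 5). For every non-hierarchical self-join free conjunctive query, one reduction shows that comparing two facts is PP-hard under every symmetric measure that satisfies transfer and detects relevance. The reduction uses no exogenous facts and needs no information about the measure.

The table summarises the data complexity for Boolean queries. Each upper bound is achieved by one measure for all UCQs with inequalities. Each lower bound holds for all measures with the given axioms, on the queries specified in the theorem.

| Transfer, relevance detection, and | No exogenous facts | Arbitrary exogenous facts |
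|---|---|---|
| efficiency | polynomial (Thm. 3) | polynomial (Thm. 3) |
| invariance under renaming | polynomial (Thm. 3) | $N^{O(\log N)}$ (Thm. 3), optimal under ETH (Prop. 8) |
| symmetry | PP-hard (Thm. 9) | PP-hard (Thm. 9) |

The measures we construct settle what the axioms permit. They depend on an enumeration of all queries and have large exponents, so we do not propose them for practical use. Section 6 compares our results with earlier work.

## 2 Preliminaries

We fix a finite relational schema, of maximal arity $\rho$, and take constants to be strings. A *database* is a finite set of facts. We write $S+\alpha$ for $S\cup\{\alpha\}$, and logarithms are in base 2.

Unless stated otherwise, a *query* is Boolean and monotone, and equivalent queries are identified. A *support* of $q$ is a database that satisfies $q$. A $\mathsf{UCQ}^{\neq}$ is a finite disjunction of conjunctive queries (CQs) that may use constants and inequalities, with every quantified variable occurring in a relational atom. Empty conjunctions and disjunctions are allowed.

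A $\mathsf{UCQ}^{\neq}$ $q(\mathbf z)$ with free variables yields a Boolean query $q(\mathbf a)$ for each tuple $\mathbf a$ of constants. The minimal supports of $q(\mathbf a)$ have at most as many facts as $q$ has atoms.

A CQ is *self-join free* if no relation name occurs in it twice. It is *non-hierarchical* if it has variables $x,y$ such that some atom contains both, some atom contains only $x$ among the two, and some atom contains only $y$.

A *partitioned database* is a database $\mathcal D=\mathcal D_{\mathsf n}\uplus\mathcal D_{\mathsf x}$ split into *endogenous* and *exogenous* facts. It is *purely endogenous* if $\mathcal D_{\mathsf x}=\emptyset$. For $S\subseteq\mathcal D_{\mathsf n}$, let $v_{q,\mathcal D}(S)$ be $1$ if $S\cup\mathcal D_{\mathsf x}\models q$, and $0$ otherwise. A *swing* for $\alpha\in\mathcal D_{\mathsf n}$ is a set $S\subseteq\mathcal D_{\mathsf n}\setminus\{\alpha\}$ with $v_{q,\mathcal D}(S)=0$ and $v_{q,\mathcal D}(S+\alpha)=1$.

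We call $\alpha$ *relevant* if it has a swing, that is, if it is not a null player. On purely endogenous databases this is the same as belonging to a minimal support, which is the wording of [BFL25]. With exogenous facts the two notions can differ, and ours is the one detected by the drastic Shapley value.

## 3 Responsibility Measures and the Transfer Axiom

### 3.1 Axioms

A *responsibility measure* $\phi$ assigns a rational number $\phi_{q,\mathcal D}(\alpha)$ to every query $q$, partitioned database $\mathcal D$ and fact $\alpha\in\mathcal D_{\mathsf n}$. We study data complexity, so $q$ is fixed and the input is $(\mathcal D,\alpha)$. If $q$ has free variables, their values are also part of the input. We write $N$ for the input size.

The first four axioms below keep their names from [BFL25].

- **(Null-db)** $\phi_{q,\mathcal D}(\alpha)$ is positive if $\alpha$ is relevant, and zero otherwise.
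- **(Tr-dr)** $\phi_{q\lor q',\mathcal D}(\alpha)+\phi_{q\land q',\mathcal D}(\alpha)=\phi_{q,\mathcal D}(\alpha)+\phi_{q',\mathcal D}(\alpha)$.
- **(Eff-dr)** $\sum_{\alpha\in\mathcal D_{\mathsf n}}\phi_{q,\mathcal D}(\alpha)=v_{q,\mathcal D}(\mathcal D_{\mathsf n})-v_{q,\mathcal D}(\emptyset)$.
- **(wSym-db)** $\phi_{q,\mathcal D}(\alpha)=\phi_{q,\mathcal D}(\beta)$ whenever $q$ has the same truth value on $S+\alpha$ and $S+\beta$ for every $S\subseteq\mathcal D\setminus\{\alpha,\beta\}$.
- **(Gen)** $\phi_{\pi q,\pi\mathcal D}(\pi\alpha)=\phi_{q,\mathcal D}(\alpha)$ for every permutation $\pi$ of the constants.

Axiom (Gen) is the usual genericity condition of database theory. The drastic Shapley value satisfies all five axioms. We call a measure that satisfies (Null-db) and (Tr-dr) a *transfer measure*.

**Example 1.** On a purely endogenous database, the WSMS with weight function $w$ gives $\alpha$ the sum of $w(|M|,|\mathcal D|)$ over the minimal supports $M\subseteq\mathcal D$ containing $\alpha$. Take $\mathcal D=\{\alpha,\beta\}$ and the ground queries $q=\alpha$ and $q'=\beta$. For the fact $\alpha$, (Tr-dr) becomes

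$$w(1,2)+w(2,2)=w(1,2)+0.$$

Hence no WSMS with positive weights satisfies (Tr-dr). Although every WSMS is the Shapley value of a suitable game, the games for $q\lor q'$ and $q\land q'$ need not add up to those for $q$ and $q'$.

### 3.2 Transfer Measures are Weighted Sums of Swings

The following proposition adapts the descriptions of probabilistic values and semivalues on simple games [Web88, Ein87]. We include a proof because a measure could, a priori, depend on more than the game $v_{q,\mathcal D}$.

**Proposition 2.** *A measure $\phi$ is a transfer measure if, and only if, there are weights $c_{\mathcal D,\alpha}(S)>0$, independent of the query, such that*

$$\phi_{q,\mathcal D}(\alpha)=\sum_{S\text{ swing for }\alpha}c_{\mathcal D,\alpha}(S).\tag{1}$$

*If $\phi$ also satisfies (wSym-db) and $\mathcal D$ is purely endogenous, then $c_{\mathcal D,\alpha}(S)$ depends only on $\mathcal D$ and $|S|$.*

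*Proof.* Formula (1) clearly implies (Null-db). It is linear in $v_{q,\mathcal D}$, and $v_{q\lor q',\mathcal D}+v_{q\land q',\mathcal D}=v_{q,\mathcal D}+v_{q',\mathcal D}$, so it also implies (Tr-dr).

For the converse, fix $\mathcal D$ and $\alpha$, and write $\phi_q$ for $\phi_{q,\mathcal D}(\alpha)$. For an upward-closed family $U$ of subsets of $\mathcal D_{\mathsf n}$, let $g_U$ be the ground query asking for all facts of $S\cup\mathcal D_{\mathsf x}$, for some $S\in U$.

**Only the game matters.** Let $U=v_{q,\mathcal D}^{-1}(1)$, and let $e$ be the conjunction of the exogenous facts. No fact is relevant to $e$ or to $q\lor e$, so (Tr-dr) gives $\phi_q=\phi_{q\land e}$.

Let $o$ be the query "some fact outside $\mathcal D$ is present", and put $q'=q\land e\land o$. Then $q\land e$ is equivalent to $g_U\lor q'$. Both $q'$ and $g_U\land q'$ are false on $\mathcal D$, so they have no relevant facts. A second use of (Tr-dr) gives $\phi_q=\phi_{g_U}$.

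**The weights.** Put $\nu(U)=\phi_{g_U}$. Then $\nu(\emptyset)=0$ and $\nu(U\cup U')+\nu(U\cap U')=\nu(U)+\nu(U')$. Let ${\uparrow}S$ be the family of supersets of $S$ in $\mathcal D_{\mathsf n}$, and let $m(S)=\nu({\uparrow}S)-\nu({\uparrow}S\setminus\{S\})$. If $S$ is minimal in $U$, applying the identity to $U\setminus\{S\}$ and ${\uparrow}S$ gives $\nu(U)=\nu(U\setminus\{S\})+m(S)$. By induction,

$$\nu(U)=\sum_{S\in U}m(S).$$

Let $\alpha\notin S$. The fact $\alpha$ is irrelevant for the upward-closed families ${\uparrow}S$ and ${\uparrow}S\setminus\{S,S+\alpha\}$, and relevant for ${\uparrow}S\setminus\{S\}$. Therefore $m(S+\alpha)=-m(S)>0$. Pairing $S$ with $S+\alpha$ in the sum yields (1), with $c_{\mathcal D,\alpha}(S)=m(S+\alpha)$.

**Symmetry.** Let $\mathcal D_{\mathsf x}=\emptyset$, and let $\alpha\neq\beta$ lie outside $S$. The families ${\uparrow}S\setminus\{S\}$ and ${\uparrow}S\setminus\{S,S+\alpha,S+\beta\}$ are upward closed and symmetric in $\alpha,\beta$. In each of them, both facts have exactly one swing. Thus (wSym-db) gives

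$$c_{\mathcal D,\alpha}(S)=c_{\mathcal D,\beta}(S)\qquad\text{and}\qquad c_{\mathcal D,\alpha}(S+\beta)=c_{\mathcal D,\beta}(S+\alpha).$$

By the first equality, the weight does not depend on the fact being scored. By the second, it is unchanged when one element of the set is exchanged for another. ∎

The query $o$ is expressible with inequalities. Hence, if $q$ is a $\mathsf{UCQ}^{\neq}$, so are all queries in this proof, and our lower bounds also apply to measures defined only on $\mathsf{UCQ}^{\neq}$.

## 4 Tractable Transfer Measures

**Theorem 3.**

1. *There is a transfer measure satisfying (Eff-dr) that is computable in polynomial time for every fixed Boolean $\mathsf{UCQ}^{\neq}$, on all partitioned databases.*
2. *There are a transfer measure satisfying (Gen), and another satisfying (Eff-dr), that are computable in time $N^{O(\log(|\mathcal D_{\mathsf x}|+2))}$ for every fixed $\mathsf{UCQ}^{\neq}$, possibly with free variables. In particular, they take polynomial time on purely endogenous databases.*

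The weights in (1) will be chosen in stages. Stage $j$ gives weight only to a few small sets of facts, and fixes the scores of the first $j$ queries permanently. Later stages move some weight to larger sets, and compensate on the small sets so that these scores do not change. Eventually every set has positive weight, but an algorithm for the $j$-th query can stop at stage $j$.

Compensation is possible if every linear relation between the first $j$ queries that holds on small sets holds on all sets. We establish this first.

### 4.1 Linear Relations have Small Witnesses

A monotone function $f:2^X\to\{0,1\}$ has *width at most $k$* if its minimal true sets have at most $k$ elements.

**Lemma 4.** *Let $X$ be finite, let $f_1,\dots,f_m$ be monotone functions on $2^X$ of width at most $k$, with $k\ge1$, and let $F=\lambda_0+\sum_i\lambda_if_i$. If $S$ is inclusion-minimal with $F(S)\neq0$, then $2^{|S|/k}\le m+1$.*

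*Proof.* Restrict all functions to subsets of $S$. Encode such a subset by variables $y_\gamma$, for $\gamma\in S$, where $y_\gamma=1$ means that $\gamma$ is *absent*. Each $1-f_i$ is then a conjunction of positive clauses with at most $k$ variables.

Let $\tau=2^{1/k}-1$. For a multilinear polynomial $P$, let $\|P\|$ be the sum of $\tau^{\deg M}$ over the monomials $M$ that have a non-zero coefficient in $P$. This quantity is subadditive, does not increase under multiplication by a scalar, and is multiplicative for polynomials in disjoint sets of variables.

We show that $\|h\|\le1$ for every conjunction $h$ of positive clauses with at most $k$ variables, by induction on the number of variables. This is clear if $h$ is constant. Otherwise, take a clause $y_1\lor\dots\lor y_l$ of $h$, and branch on its first true variable:

$$h=\sum_{i=1}^{l}(1-y_1)\cdots(1-y_{i-1})\,y_i\,h_i.$$

Here $h_i$ is $h$ with $y_1,\dots,y_{i-1}$ set to $0$ and $y_i$ set to $1$. The induction hypothesis applies to $h_i$, so

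$$\|h\|\le\sum_{i=1}^{l}(1+\tau)^{i-1}\tau=(1+\tau)^l-1\le1.$$

Since $F$ is a linear combination of $1,1-f_1,\dots,1-f_m$, we get $\|F\|\le m+1$. On the other hand, minimality of $S$ means that $F=F(S)\prod_{\gamma\in S}(1-y_\gamma)$. Thus $\|F\|=(1+\tau)^{|S|}=2^{|S|/k}$. ∎

We now define the increasing families $\mathcal F_j(\mathcal D)$ of games handled by stage $j$.

- For part 1 of Theorem 3, enumerate all Boolean $\mathsf{UCQ}^{\neq}$s as $q_1,q_2,\dots$, and let $\mathcal F_j(\mathcal D)=\{v_{q_i,\mathcal D}:i\le j\}$.
- For part 2, enumerate all constant-free $\mathsf{UCQ}^{\neq}$s, with or without free variables, as $q_1,q_2,\dots$. Let $\mathcal F_j(\mathcal D)$ contain $v_{q_i(\mathbf a),\mathcal D}$ for all $i\le j$ and all tuples $\mathbf a$.

In the second case, all instantiations of a fixed query belong to a single stage, because its constants can be turned into extra free variables.

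**Lemma 5.** *There are positive integers $C_1<C_2<\cdots$ with the following property. Put $K_j=C_j$ for part 1, and $K_j=C_j\lceil\log(|\mathcal D_{\mathsf x}|+2)\rceil$ for part 2. Let $P\subseteq\mathcal D_{\mathsf n}$ with $|P|\le2$. On the subsets of $\mathcal D_{\mathsf n}\setminus P$, let $F$ be a linear combination of the constant $1$ and of functions*

$$S\mapsto v(S\cup T),\qquad v\in\mathcal F_j(\mathcal D),\quad T\subseteq P.$$

*If $F$ vanishes on all sets of size at most $K_j$, then $F$ vanishes everywhere.*

*Proof.* Let $k\ge1$ bound the number of atoms of $q_1,\dots,q_j$, and let $l$ bound their numbers of free variables. The displayed functions are monotone of width at most $k$. Suppose that $F\ne0$, take $S$ minimal with $F(S)\neq0$, and put $s=|S|$ and $x=|\mathcal D_{\mathsf x}|$. It suffices to show $s\le K_j$.

For part 1, there are at most $4j$ functions, so Lemma 4 gives $s\le k\log(4j+1)$.

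For part 2, we count the functions *after restricting them to subsets of $S$*. The facts of $S\cup P\cup\mathcal D_{\mathsf x}$ mention at most $\rho(s+x+2)$ constants. Since $q_i$ is constant-free, two tuples related by a permutation that fixes these constants give the same restricted function. There are therefore at most $4j(\rho(s+x+2)+l)^l$ distinct restrictions. By Lemma 4,

$$2^{s/k}\le1+4j\bigl(\rho(s+x+2)+l\bigr)^l\le B\,(s+1)^l(x+2)^l,$$

where $B$ depends only on $j$. As $(s+1)^l=O(2^{s/(2k)})$, we obtain $s=O(\log(x+2))$, with a constant depending only on $j$.

In both cases, the constants can be enlarged to form an increasing sequence. ∎

### 4.2 Building Distributions in Stages

**Lemma 6.** *Let $\Omega$ be a finite set, and let $\emptyset\neq\Omega_1\subseteq\Omega_2\subseteq\cdots$ be subsets that eventually equal $\Omega$. Let $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$ be sets of 0/1 functions on $\Omega$ that contain the constant $1$. Assume that*

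$(\ast)$ *every linear combination of $\mathcal G_j$ that vanishes on $\Omega_j$ vanishes on $\Omega$.*

*One can associate with these data a rational probability distribution $\mu$, positive on all of $\Omega$, in a way that commutes with bijections of $\Omega$. For each fixed $j$, the expectations $\mathbf E_\mu[g]$ of all $g\in\mathcal G_j$ are computable in polynomial time from $\Omega_1,\dots,\Omega_j$ and the tables of $\mathcal G_1,\dots,\mathcal G_j$ on $\Omega_j$.*

*Proof.* We define distributions $\mu_j$ that are positive exactly on $\Omega_j$, starting from the uniform distribution $\mu_1$ on $\Omega_1$.

Given $\mu_j$, let $u$ be the uniform distribution on $\Omega_{j+1}$. By $(\ast)$, for $g$ in the span of $\mathcal G_j$, the number $\mathbf E_u[g]$ is a well-defined linear function of the restriction of $g$ to $\Omega_j$. Hence the system

$$\sum_{\omega\in\Omega_j}\delta(\omega)g(\omega)=\mathbf E_u[g]\qquad(g\in\mathcal G_j)\tag{2}$$

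has a solution $\delta$, possibly with negative entries. Take the unique solution of least Euclidean norm, which is rational, and extend it by zero outside $\Omega_j$. Its entries sum to $1$, because $1\in\mathcal G_j$. Set

$$\varepsilon=\frac{\min_{\omega\in\Omega_j}\mu_j(\omega)}{2\max_\omega|\delta(\omega)|},\qquad\mu_{j+1}=\mu_j+\varepsilon(u-\delta).$$

Then $\mu_{j+1}$ has total mass $1$ and satisfies $\mu_{j+1}\ge\mu_j/2+\varepsilon u$. It is therefore a distribution that is positive exactly on $\Omega_{j+1}$. By (2), every $g\in\mathcal G_j$ has the same expectation under $\mu_{j+1}$ as under $\mu_j$.

If $\Omega_{j+1}=\Omega_j$, then $u$ solves (2) and has the least norm among vectors of sum $1$, so $\mu_{j+1}=\mu_j$. The sequence is thus eventually constant, and we let $\mu$ be its final value. The construction makes no arbitrary choice, so it commutes with bijections.

As the sets $\mathcal G_j$ are nested, $\mathbf E_\mu[g]=\mathbf E_{\mu_j}[g]$ for every $g\in\mathcal G_j$. Computing $\mu_j$ takes $j-1$ rounds, each using only the given tables. A least-norm solution of a rational linear system can be found in polynomial time by Gaussian elimination. Since $j$ is fixed, the total time is polynomial. ∎

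**Example 7.** Consider the score of $\alpha$ for the ground query $\alpha\land(\beta\lor\gamma)$. Let $\Omega$ consist of $\emptyset,\{\beta\},\{\gamma\},\{\beta,\gamma\}$, of which the last three are swings. Let $\mathcal G_1$ contain $1$ and the indicator of swings, let $\Omega_1$ omit $\{\beta,\gamma\}$, and let $\Omega_2=\Omega$.

The first stage gives $\alpha$ the score $2/3$. The second finds $\delta=(\frac14,\frac38,\frac38,0)$ and $\varepsilon=\frac49$, hence $\mu_2=(\frac13,\frac5{18},\frac5{18},\frac19)$. The set $\{\beta,\gamma\}$ now has positive weight, and the score is still $2/3$.

*Proof of Theorem 3.* We apply Lemma 6 to subsets to obtain (Gen), and to linear orders to obtain (Eff-dr).

**A generic measure.** Use the families of part 2. Given $\mathcal D$ and $\alpha$, let $\Omega$ be the set of subsets of $\mathcal D_{\mathsf n}\setminus\{\alpha\}$, and let $\Omega_j$ contain those of size at most $K_j$. Let $\mathcal G_j$ consist of $1$ and the functions $S\mapsto v(S+\alpha)-v(S)$ for $v\in\mathcal F_j(\mathcal D)$. Condition $(\ast)$ follows from Lemma 5 with $P=\{\alpha\}$.

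For *every* monotone query $q$, define $\phi_{q,\mathcal D}(\alpha)$ as the $\mu$-probability of the set of swings for $\alpha$. This is a transfer measure by Proposition 2.

A permutation $\pi$ of the constants preserves $K_j$, and carries $v_{q_i(\mathbf a),\mathcal D}$ to $v_{q_i(\pi\mathbf a),\pi\mathcal D}$. It therefore carries the sets $\Omega_j$ and $\mathcal G_j$ for $(\mathcal D,\alpha)$ to those for $(\pi\mathcal D,\pi\alpha)$. It then also carries one distribution to the other, which proves (Gen).

**Efficient measures.** Use the families of either part. Given $\mathcal D$, let $\Omega$ be the set of linear orders on $\mathcal D_{\mathsf n}$. Let $\Omega_j$ contain the orders in which the facts after the first $K_j+2$ positions are sorted lexicographically. Write $\sigma_{<\gamma}$ for the set of facts preceding $\gamma$ in $\sigma$. Let $\mathcal G_j$ consist of $1$ and the functions

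$$\sigma\mapsto v(\sigma_{<\gamma}+\gamma)-v(\sigma_{<\gamma}),\qquad v\in\mathcal F_j(\mathcal D),\quad\gamma\in\mathcal D_{\mathsf n}.$$

To check $(\ast)$, take a linear combination $G$ of these functions that vanishes on $\Omega_j$. It has the form

$$G(\sigma)=\lambda_0+\sum_\gamma\bigl(F_\gamma(\sigma_{<\gamma}+\gamma)-F_\gamma(\sigma_{<\gamma})\bigr),$$

with each $F_\gamma$ in the span of $\mathcal F_j(\mathcal D)$. Suppose that $\sigma$ lists a set $S$, then $\alpha$, then $\beta$, and that $\sigma'$ is obtained by exchanging $\alpha$ and $\beta$. Then $G(\sigma)-G(\sigma')$ equals

$$
\begin{aligned}
H_{\alpha\beta}(S)={}&F_\alpha(S+\alpha)-F_\alpha(S)-F_\alpha(S+\alpha+\beta)+F_\alpha(S+\beta)\\
&+F_\beta(S+\alpha+\beta)-F_\beta(S+\alpha)-F_\beta(S+\beta)+F_\beta(S).
\end{aligned}
$$

If $|S|\le K_j$, both orders can be chosen in $\Omega_j$, so $H_{\alpha\beta}(S)=0$. Lemma 5, with $P=\{\alpha,\beta\}$, shows that $H_{\alpha\beta}$ vanishes everywhere. Thus $G$ is invariant under adjacent exchanges. It is therefore constant, and hence zero.

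Define $\phi_{q,\mathcal D}(\alpha)$ as the $\mu$-probability that $\sigma_{<\alpha}$ is a swing for $\alpha$. This has the form (1), with weights $\Pr_\mu[\sigma_{<\alpha}=S]>0$. Along each order, the marginal contributions of the facts sum to $v_{q,\mathcal D}(\mathcal D_{\mathsf n})-v_{q,\mathcal D}(\emptyset)$. Since $\mu$ does not depend on $\alpha$, (Eff-dr) follows.

**Running time.** For a fixed query there is a fixed $j$ such that each of its scores is the expectation of a member of $\mathcal G_j$. In both constructions, $\Omega_j$ can be listed and has at most $(|\mathcal D_{\mathsf n}|+1)^{K_j+2}$ elements.

The families $\mathcal F_1(\mathcal D),\dots,\mathcal F_j(\mathcal D)$ can be listed using polynomially many instantiated queries. In part 2, it suffices to take tuples over the constants of $\mathcal D$ and $l$ fresh constants, with $l$ as in the proof of Lemma 5. Repetitions in this list do not affect the solutions of (2). Each table entry requires at most two evaluations of a fixed query. Lemma 6 thus gives running time $N^{O(K_j)}$, as claimed. ∎

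### 4.3 Exogenous Facts Require the Logarithm

By the sparsification lemma [IPZ01], ETH implies that satisfiability of 3-CNFs with $m$ clauses cannot be decided in time $2^{o(m)}$.

**Proposition 8.** *Assume ETH, and let $q(z)=\exists x,y\;R(x)\land E(z,x,y)\land T(y)$. No transfer measure is computable for $q(z)$ in time $N^{o(\log N)}$. For transfer measures satisfying (Gen), the same holds for the Boolean query $q(c)$, where $c$ is any fixed constant.*

*Proof.* Split the $m$ clauses of a 3-CNF into $t=\lceil\sqrt m\rceil$ groups of at most $t$ clauses. Let $A_i$ be the set of assignments to the variables of group $i$ that satisfy that group, each tagged by $i$. Then $|A_i|\le8^t$.

We build a single database $\mathcal D$, using two further constants $d,e$. Its endogenous facts are $\alpha=R(d)$, together with $R(u)$ and $T(u)$ for all $u\in\bigcup_iA_i$. Its exogenous facts are $R(e)$, $T(e)$ and, for each pair $z=(I,J)$ of subsets of $\{1,\dots,t\}$:

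- $E(z,d,e)$;
- $E(z,u,u')$ whenever $u$ and $u'$ disagree on a common variable;
- $E(z,u,e)$ for $u\in A_i$ with $i\in I$;
- $E(z,e,u)$ for $u\in A_i$ with $i\in J$.

Call $S\subseteq\mathcal D_{\mathsf n}\setminus\{\alpha\}$ *consistent* if it contains no pair $R(u),T(u')$ where $u,u'$ disagree. For the query $q((I,J))$, a set is a swing for $\alpha$ exactly when it is consistent, has no $R$-fact from a group in $I$, and has no $T$-fact from a group in $J$. By (1) and inclusion–exclusion,

$$\sum_{I,J}(-1)^{|I|+|J|}\,\phi_{q((I,J)),\mathcal D}(\alpha)$$

is the total weight of the consistent sets that contain an $R$-fact and a $T$-fact from every group.

Such a set exists if, and only if, the formula is satisfiable. Indeed, the restrictions of a satisfying assignment provide one. Conversely, choose facts $R(u_i)$ and $T(u'_i)$ from each group $i$ in such a set. Consistency forces $u_i=u'_i$, and then forces all the $u_i$ to agree. As the weights are positive, the displayed sum is positive exactly for satisfiable formulas.

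The database has size $2^{O(t)}$. Computing the $4^t$ scores in time $N^{o(\log N)}$ each, and adding them, would take time $2^{o(t^2)}=2^{o(m)}$. Under (Gen), each score can be obtained from $q(c)$ by exchanging the constants $(I,J)$ and $c$. ∎

## 5 Symmetric Transfer Measures

By Proposition 2, a symmetric transfer measure still has one free weight for each size of swing. These weights may depend on the whole database, and the measures of Section 4 show that weights need not be computed for scores to be. This rules out the usual interpolation arguments, which rely on knowing the weights across several databases. We therefore give a reduction whose outcome is the same for all positive weights.

For a Boolean circuit $C$, let $\operatorname{gap}(C)$ be the number of accepted inputs minus the number of rejected inputs. Deciding whether $\operatorname{gap}(C)>0$ is PP-complete. Let $\mathrm{sw}_k(\alpha)$ denote the number of swings of size $k$ for $\alpha$.

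**Theorem 9.** *Let $q$ be a non-hierarchical self-join free Boolean CQ. From a circuit $C$, one can compute in polynomial time a purely endogenous database $\mathcal D$ and facts $\alpha,\beta\in\mathcal D$ such that*

$$\mathrm{sw}_k(\alpha)-\mathrm{sw}_k(\beta)=\operatorname{gap}(C)\cdot B_k\qquad\text{for all }k,\tag{3}$$

*where the numbers $B_k$ are non-negative and not all zero.*

*Consequently, for every transfer measure $\phi$ satisfying (wSym-db), deciding whether $\phi_{q,\mathcal D}(\alpha)>\phi_{q,\mathcal D}(\beta)$ is PP-hard, and computing $\phi$ for $q$ is #P-hard under polynomial-time Turing reductions.*

*Proof.* The consequence follows from (3) and Proposition 2, since the difference of the two scores has the sign of $\operatorname{gap}(C)$, and #P functions can be computed with a PP oracle.

To obtain (3), we put $\alpha$ and $\beta$ at the start of two parallel tracks, which are symmetric except at their far end. That asymmetry reaches $\alpha$ and $\beta$ through a sequence of gadgets, each of which cancels it unless a certain constraint holds.

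**From graphs to databases.** Let $x,y$ witness that $q$ is non-hierarchical. Among these two variables, suppose that $r$ atoms contain only $x$, $s$ contain both, $t$ contain only $y$, and $o$ contain neither. Thus $r,s,t\ge1$. Replace all other variables by one fixed constant.

Given a bipartite graph whose vertices are fresh constants, instantiate $x$ by left vertices and $y$ by right vertices. This gives $r$ facts for each left vertex, $t$ for each right vertex, $s$ for each edge, and $o$ common facts.

In a subset of this database, call a vertex *occupied* if all its facts are present. Call an edge *complete* if its facts are present and both endpoints are occupied. Since $q$ is self-join free, all the listed facts are distinct, and a subset satisfies $q$ exactly when it has all common facts and a complete edge.

We shall keep each fact independently with probability $p\in(0,1)$. Put

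$$\eta=1-p^s,\qquad\kappa=1-p^{r+s},\qquad\lambda=p^r(1-p^r).$$

**Connectors.** Fix $h\ge1$ such that $(r+s)(1-2^{-(r+s)})^{h-1}\le1$. A *connector* on a set $Z$ of left vertices is a new right vertex adjacent to $Z$ and to $h$ new left vertices of degree one. Given that exactly $i$ vertices of $Z$ are occupied, the probability that the connector has no complete edge is

$$W_i=1-p^t+p^t\kappa^h\eta^i.$$

Define the following polynomials in $p$, which depend only on $q$:

$$\Lambda(i,j)=W_iW_{i+2}W_{j+1}^2-W_jW_{j+2}W_{i+1}^2.$$

Clearly $\Lambda(j,i)=-\Lambda(i,j)$ and $\Lambda(i,i)=0$.

**Claim 10.** *If $i<j$, then $\Lambda(i,j)>0$ for all $p\in(0,1)$.*

*Proof.* Let $\theta=p^t\kappa^h/(1-p^t)$. We first check that $\theta\le1$. If $p\le1/2$, this holds because $p^t\le1-p^t$. If $p>1/2$, then $\kappa\le1-2^{-(r+s)}$ and $\kappa\le(r+s)(1-p)\le(r+s)(1-p^t)$. The choice of $h$ then gives $\kappa^h\le1-p^t$.

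Now $W_i=(1-p^t)(1+\theta\eta^i)$. With $\zeta_i=\theta\eta^{i+1}$, we have

$$\frac{W_iW_{i+2}}{W_{i+1}^2}=1+\frac{(1-\eta)^2}{\eta}\cdot\frac{\zeta_i}{(1+\zeta_i)^2}.$$

The $\zeta_i$ lie in $(0,1)$ and strictly decrease, while $\zeta/(1+\zeta)^2$ strictly increases on that interval. Hence the ratio strictly decreases with $i$, which is the claim. ◁

**From circuits to tests.** We may assume that $C$ consists of binary conjunctions and negations, and absorb the negations into literals. For each gate $u=\ell\land\ell'$, introduce fresh variables $u_1,u_2,u_3$ and the clauses

$$\{u,u_1,\neg\ell\},\qquad\{u,u_2,\neg\ell'\},\qquad\{u_1,u_2,u_3\}.$$

A *solution* is an assignment that makes exactly one literal of each clause true. The clauses say that $u+u_1=\ell$, $u+u_2=\ell'$ and $u_1+u_2+u_3=1$. They force $u=\ell\land\ell'$ and determine the fresh variables. Thus every input of $C$ extends to exactly one solution.

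Let $n_v$ and $n_c$ be the numbers of variables and clauses, and let $\ell_{\rm out}$ be the output literal. Each clause involves three distinct variables. A *test* is a pair $(Z,Z')$ of sets of literals, and we use the following list of tests:

- for each variable $u$, two copies of $(\{u\},\{\neg u\})$;
- for each clause $\Gamma$, the tests $(\emptyset,\Gamma)$, $(\Gamma,L_2)$ and $(\Gamma,L_3)$, where $L_i$ contains both literals of each of the first $i$ variables of $\Gamma$;
- the test $(\{\neg\ell_{\rm out}\},\{\ell_{\rm out}\})$.

Let $m$ be the length of this list. For a set $O$ of literals, put

$$\Pi(O)=\prod_{(Z,Z')}\Lambda\bigl(|Z\cap O|,\,|Z'\cap O|\bigr).$$

The first tests make $\Pi(O)$ vanish unless $O$ contains exactly one literal of each variable. In that case $|L_i\cap O|=i$, so the clause tests make it vanish unless $|\Gamma\cap O|=1$ for every clause. Therefore $\Pi(O)=0$ unless $O$ is a solution. For a solution,

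$$\Pi(O)=\pm\,\Lambda(0,1)^{2n_v+n_c+1}\,\Lambda(1,2)^{n_c}\,\Lambda(1,3)^{n_c},\tag{4}$$

with sign $+$ exactly when $\ell_{\rm out}\in O$.

**The graph.** Take a left vertex for each literal, and left vertices $a_0,b_0,\dots,a_m,b_m$. For the $g$-th test $(Z,Z')$, add connectors on the four sets

$$Z\cup\{a_{g-1},a_g\},\quad Z\cup\{b_{g-1},b_g\},\quad Z'\cup\{a_{g-1},b_g\},\quad Z'\cup\{b_{g-1},a_g\}.$$

Add a final right vertex adjacent only to $a_m$, and some isolated left vertices, whose number will be fixed below. Let $\mathcal D$ be the resulting database. Let $\alpha$ and $\beta$ be facts of $a_0$ and $b_0$, respectively.

Condition on the set $O$ of occupied literals. For $a,b\in\{0,1\}$, let $\Phi_g(a,b)$ be the probability that neither the final vertex nor a connector of a test after the $g$-th has a complete edge, given that $a_g,b_g$ have occupancies $a,b$. Put

$$\Delta_g=\Phi_g(0,1)-\Phi_g(1,0).$$

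Since $\Phi_m(a,b)=(1-p^{s+t})^a$, we have $\Delta_m=p^{s+t}$.

For the $g$-th test, let $i=|Z\cap O|$ and $j=|Z'\cap O|$. By independence,

$$\Phi_{g-1}(a,b)=\sum_{a',b'}\Pr[a',b']\;W_{i+a+a'}\,W_{i+b+b'}\,W_{j+a+b'}\,W_{j+b+a'}\;\Phi_g(a',b'),$$

where $\Pr[a',b']$ is the probability that $a_g,b_g$ have these occupancies. In $\Delta_{g-1}$, the terms with $a'=b'$ cancel. The other two states have probability $\lambda$ each. They contribute $\lambda\Lambda(i,j)\Phi_g(0,1)$ and $-\lambda\Lambda(i,j)\Phi_g(1,0)$. Hence $\Delta_{g-1}=\lambda\Lambda(i,j)\Delta_g$, and so

$$\Delta_0=p^{s+t}\lambda^m\,\Pi(O).\tag{5}$$

**Comparing the two facts.** Let $n=|\mathcal D|$, and let

$$I_\gamma(p)=\sum_k\mathrm{sw}_k(\gamma)\,p^k(1-p)^{n-1-k}$$

be the probability that the random subset of $\mathcal D\setminus\{\gamma\}$ is a swing for $\gamma$. Let $P_{ab}$ be the probability of $q$ when the presence of $\alpha,\beta$ is fixed to $a,b$. Then

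$$I_\alpha=p(P_{11}-P_{01})+(1-p)(P_{10}-P_{00}),$$

and symmetrically for $\beta$, so $I_\alpha-I_\beta=P_{10}-P_{01}$.

If $\alpha$ is present and $\beta$ absent, then $b_0$ is unoccupied and $a_0$ is occupied with probability $p^{r-1}$. Thus

$$P_{10}=p^o\Bigl(1-\mathbf E_O\bigl[p^{r-1}\Phi_0(1,0)+(1-p^{r-1})\Phi_0(0,0)\bigr]\Bigr).$$

Subtracting the analogous expression for $P_{01}$ gives $I_\alpha-I_\beta=p^{o+r-1}\mathbf E_O[\Delta_0]$. Each solution occurs as $O$ with probability $\lambda^{n_v}$. By (4) and (5),

$$I_\alpha(p)-I_\beta(p)=\operatorname{gap}(C)\cdot Q(p),\tag{6}$$

where

$$Q(p)=p^{o+r+s+t-1}\,\lambda^{m+n_v}\,\Lambda(0,1)^{2n_v+n_c+1}\,\Lambda(1,2)^{n_c}\,\Lambda(1,3)^{n_c}.$$

This identity holds for any number of isolated vertices.

**Extracting coefficients.** Bernstein's theorem (see [PR00]) states that a real polynomial that is positive on $[0,1]$ is a non-negative combination of products $p^i(1-p)^j$. The same is true of a polynomial that is positive only on $(0,1)$: first factor out the largest powers of $p$ and $1-p$.

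By Claim 10, we can fix such representations of $\Lambda(0,1)$, $\Lambda(1,2)$, $\Lambda(1,3)$ and $\lambda$. Multiplying them expresses $Q$ as a non-negative combination of products $p^i(1-p)^j$ with $i+j\le dm$, where $d$ depends only on $q$.

Use $dm+1$ isolated vertices, so that $n-1\ge dm$. Multiplying each product by $(p+(1-p))^{n-1-i-j}$ gives

$$Q(p)=\sum_kB_k\,p^k(1-p)^{n-1-k},\qquad B_k\ge0.$$

The $B_k$ are not all zero, because $Q$ is positive on $(0,1)$. The polynomials $p^k(1-p)^{n-1-k}$ are linearly independent, so comparing coefficients in (6) yields (3). The database has $O(m)$ facts and is constructed in polynomial time. ∎

The drastic Shapley value is tractable for hierarchical self-join free CQs [LBKS21]. We therefore obtain a dichotomy that refers only to the axioms.

**Corollary 11.** *Assume $\mathsf P\neq\mathsf{PP}$, and let $q$ be a self-join free Boolean CQ. Some transfer measure satisfying (wSym-db) is computable in polynomial time for $q$ if, and only if, $q$ is hierarchical. The same holds for comparing two scores, and on purely endogenous databases.*

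## 6 Related Results

### 6.1 Shapley-like Scores

Scores whose weights depend only on the sizes of the swing and of the database are studied in [KMSB24], where their computation is related to probabilistic query evaluation. For feature attribution, Barceló, Cominetti and Morgado [BCM25] show that a cardinality-based index with positive weight on the empty set is polynomially equivalent to computing expectations. Their reduction uses the weights and varies the input distribution. Theorem 9 allows unknown, database-dependent weights and needs only one comparison. Theorem 3 shows that the link with hard counting problems can disappear when weights are not cardinality-based.

### 6.2 Ranking and Purely Endogenous Databases

Abramovich et al. [ADF+24] prove that ranking by the Banzhaf value is intractable for non-hierarchical self-join free CQs, assuming that independent sets in bipartite graphs cannot be counted approximately in polynomial time. Theorem 9 strengthens this to PP-hardness, for every choice of positive cardinality-based weights. Comparing players by their swing counts of each size is a known approach in game theory [CF08].

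Hardness of the drastic Shapley value without exogenous facts was obtained in [BFL24] under an additional hypothesis on the query. Amarilli and Kimelfeld [AK22] proved that counting the satisfying subsets of a database is #P-hard for all non-hierarchical self-join free CQs. Theorem 9 also implies their result, since the number of swings for $\alpha$ is that count on $\mathcal D$ minus twice that count on $\mathcal D\setminus\{\alpha\}$.

### 6.3 Origins of the Techniques

Our efficient measures are random-order values in the sense of Weber [Web88]; the contribution is the choice of distribution. Matching prescribed expectations on a small sample space by linear algebra is familiar from derandomisation [KM94]. Lemma 6 runs this idea in the other direction, enlarging the sample space while preserving expectations.

Lemma 4 uses the standard branching for hitting sets, and Proposition 8 combines two standard devices, clause grouping and inclusion–exclusion over colours. The straight and crossed connections in Theorem 9 are inspired by the gadgets of Cai, Fürer and Immerman [CFI92] and by their use in counting reductions [Cur24].

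## 7 Discussion

Transfer and relevance detection force every score to be a positive weighted count of swings, but this does not make scores hard to compute. For fixed Boolean UCQs, one can also keep efficiency and remain in polynomial time. Invariance under renaming is likewise compatible with polynomial time when there are no exogenous facts. Weak symmetry, however, makes even comparisons hard on all non-hierarchical self-join free CQs.

This supports the approach of [BFL25] more strongly than the remark corrected in Example 1. Unless $\mathsf P=\mathsf{PP}$, any measure that satisfies their two basic axioms and is tractable for all CQs must violate transfer. WSMSs could not have avoided doing so.

We leave two questions open. First, our efficient measures use the lexicographic order on facts. We do not know whether one transfer measure can satisfy both (Eff-dr) and (Gen) and be tractable for all UCQs on purely endogenous databases. Second, we do not claim that our measures satisfy the axioms (MS1) and (MS2) of [BFL25], which favour facts with smaller or more numerous minimal supports. It would be interesting to know whether these axioms can replace (wSym-db) in Theorem 9.
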